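# The onset of generalized incompressible flows in a steady vortex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe how minimizers of Brenier's relaxed least action problem branch off a steady planar vortex at the critical time. For the Beltrami flow and final time $T\to1^+$, the action saved is equivalent to $\frac{\kappa}{\pi}(T-1)^3$, where $\kappa\in(5.41,6.33)$ is the value of a linear program that does not depend on the vortex. Every minimizer has a counter-rotating core of asymptotic radius $\frac2\pi\sqrt{T-1}$, in which particles cross the streamlines. Among motions by homeomorphisms there is no such bifurcation: the Beltrami flow remains the unique global minimizer for $1<T\le1.03$.

**MS Classification:** 76M30, 49J45.

## 1 Introduction

An ideal fluid filling a compact convex set $D\subset\mathbb R^2$ has a velocity $u$, tangent to $\partial D$, and a pressure $p$ related by
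$$\partial_tu+(u\cdot\nabla)u+\nabla p=0,\qquad \operatorname{div}u=0.\tag{1.1}$$
Following Arnold [2], one may ask whether the flow $X$ of $u$ minimizes
$$\mathcal A(Y):=\frac12\int_0^T\!\!\int_D|\partial_tY_t(x)|^2\,dx\,dt\tag{1.2}$$
among paths of area-preserving diffeomorphisms from the identity to $X_T$. Brenier [5] enlarged the set of competitors to the set $\mathrm{GIF}(X_T)$ of generalized incompressible flows. These are the measures $Q$ on $C([0,T],D)$ under which $\omega(t)$ is distributed according to the Lebesgue measure on $D$ (which we do not normalize) for every $t$, and $\omega(T)=X_T(\omega(0))$ almost everywhere. The relaxed problem
$$\min_{Q\in \mathrm{GIF}(X_T)}\mathcal E(Q),\qquad \mathcal E(Q):=\frac12\int\!\!\int_0^T|\dot\omega|^2\,dt\,dQ(\omega),\tag{1.3}$$
has solutions, and $X$ is one of them as long as $D^2p\le \frac{\pi^2}{T^2}I$, see [5].

A standard test for (1.3) is the Beltrami flow on $[-\frac12,\frac12]^2$,
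$$u(x)=(-\cos\pi x_1\sin\pi x_2,\ \sin\pi x_1\cos\pi x_2),\tag{1.4}$$
for which $\mathcal A(X)=T/4$ and Brenier's condition reads $T\le1$. Using Sinkhorn's algorithm, Benamou, Carlier and Nenna [3] recover $X$ at $T=0.9$. At $T=1.3$ they find that the middle of the square turns clockwise, against the classical motion. Mérigot and Mirebeau [10] and Thalabard and Bec [12] also observe a transition at $T=1$. To our knowledge, these computations are the only description of the minimizers past that time.

The closest rigorous results concern the half-turn of a disc, where the pressure is quadratic and the time is exactly critical. Its many minimizers were studied by Brenier [5], Bernot, Figalli and Santambrogio [4] and Gwóźdź [9]. General optimality conditions for (1.3) are due to Ambrosio and Figalli [1]. It is also known that (1.2) and (1.3) can have different values in the plane, because the group of area-preserving diffeomorphisms has infinite diameter [7], [11]. That argument concerns very distant configurations. For conjugate and cut points in this group, see [6].

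We ask two questions about the clockwise region seen in [3]: how is it born, and does it signal a shorter classical motion? We answer both for a class of steady vortices. For (1.4), the answers are as follows.

* As $T\to1^+$, the value of (1.3) is
$$\frac T4-\frac\kappa\pi(T-1)^3+o\big((T-1)^3\big),\qquad 4+\sqrt2\le\kappa\le\frac{512}{81},\tag{1.5}$$
and rescaled minimizers converge, up to subsequences, to solutions of the linear program defining $\kappa$ (Theorem 4.1).
* For every minimizer, up to a mass $o(T-1)$, the particles which go the other way round the origin are exactly those starting in the disc of radius $\frac2\pi\sqrt{T-1}$. A fixed fraction of them cross the streamlines over a distance comparable to this radius (Theorem 4.2).
* For $1<T\le1.03$, $X$ is still the unique global minimizer of (1.2), even among paths of homeomorphisms (Theorem 5.2 and Proposition 5.3). A gap between Arnold's and Brenier's problems thus opens exactly at $T=1$, at the rate (1.5).

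Section 2 estimates the action of a single path. The limit problem is studied in section 3, and convergence to it is proved in section 4. Section 5 deals with Arnold's problem.

## 2 Excess action

### 2.1 Assumptions

We identify $\mathbb R^2$ with $\mathbb C$, write $a\cdot b$ for the scalar product and set $a\wedge b:=(ia)\cdot b$. Let $u=-i\nabla\psi$ be a steady solution of (1.1) whose flow preserves $D$, with $\psi$ and $p$ smooth in a neighbourhood of $D$. We assume:

* **(H1)** $0$ is interior to $D$, $u(y)=iy+O(|y|^2)$ and $\operatorname{curl}u(y)=2-|y|^2+O(|y|^3)$.
* **(H2)** $W(y):=\frac12|y|^2-p(y)+p(0)$ is convex on $D$.
* **(H3)** If $x\in D\setminus\{0\}$ and $a\ne0$, then $D^2W(X_t(x))a\cdot a>0$ for some $t\in[0,\pi]$.

Up to a choice of units, (H1) says that the origin is a centre with asymptotically circular streamlines and a nondegenerate maximum of the vorticity. By (H2) the critical time is $\pi$, and by (H3) only the centre saturates Brenier's condition. From now on **the final time is $\pi T$, with $T=1+\delta$ and $0<\delta\le1$**, and (1.2)–(1.3) are posed on $[0,\pi T]$. Constants $C$ do not depend on $\delta$.

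Multiplying lengths and times by $\pi$ turns (1.4) into
$$D=[-\tfrac\pi2,\tfrac\pi2]^2,\qquad\psi=\cos y_1\cos y_2,\qquad p=\tfrac12(\sin^2y_1+\sin^2y_2),\tag{2.1}$$
and multiplies $\mathcal A$ and $\mathcal E$ by $\pi^3$. Here $\operatorname{curl}u=2\psi$ and $D^2W=2\operatorname{diag}(\sin^2y_1,\sin^2y_2)$. The only trajectory that stays on a coordinate axis is the constant one at the origin, so (H1)–(H3) hold.

Let $\psi_k$ be the term of degree $k$ in the Taylor expansion of $\psi$. By (H1), $\psi_2=-\frac12|y|^2$, $\Delta\psi_3=0$ and $\Delta\psi_4=|y|^2$. Bernoulli's relation $\nabla(p+\frac12|u|^2)=-(\operatorname{curl}u)\nabla\psi$ gives
$$W=-\psi_3+\tfrac14|y|^4-2\psi_4+\tfrac12|\nabla\psi_3|^2+O(|y|^5).$$
Convexity forces $\psi_3=0$. Hence, for some $b\in\mathbb C$,
$$W=F+O(|y|^5),\qquad F(y):=\tfrac18|y|^4+\operatorname{Re}(by^4),\tag{2.2}$$
and, for bounded $t$,
$$X_t(y)=e^{it}y+O(|y|^3),\qquad DX_t(y)=e^{it}+O(|y|^2),\qquad D^2\psi(y)=-I+O(|y|^2).\tag{2.3}$$
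The form $F$ is convex and nonnegative. Moreover $F(a)>0$ for $a\neq0$. Otherwise $F$ would vanish on the square with vertices $\pm a,\pm ia$, hence identically.

### 2.2 Coercivity

A path $\omega\in H^1((0,\pi T),D)$ is *admissible* if $\omega(\pi T)=X_{\pi T}(\omega(0))$. For such a path we always write
$$x:=\omega(0),\qquad q(t):=X_t(x),\qquad v:=\omega-q\in H^1_0,$$
and, for a function $f$ on $D$,
$$\langle f\rangle(t):=2\int_0^1(1-\sigma)f\big(q(t)+\sigma v(t)\big)\,d\sigma .$$
The norm of $L^2(0,\pi T)$ is denoted by $\|\cdot\|$. Let $v^\perp$ be the component of $v$ orthogonal to $\mathbb C\sin(t/T)$, and set $R(v):=\|\dot v\|^2-T^{-2}\|v\|^2$. Expanding in a sine series gives
$$R(v)=R(v^\perp)\ge\tfrac34\|\dot v^\perp\|^2,\qquad \|v^\perp\|_\infty^2\le CR(v).\tag{2.4}$$

The *excess action* of $\omega$ is
$$G(\omega):=\int_0^{\pi T}\Big(\tfrac12|\dot\omega|^2-p(\omega)-\tfrac12|\dot q|^2+p(q)\Big)dt .$$
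By incompressibility, $\int G\,dQ=\mathcal E(Q)-\mathcal A(X)$ for every competitor $Q$ of finite action. Since $\ddot q=-\nabla p(q)$, Taylor's formula yields
$$2G(\omega)=R(v)-(1-T^{-2})\|v\|^2+\int_0^{\pi T}\langle D^2W\rangle v\cdot v\,dt.\tag{2.5}$$

**Lemma 2.1.** *Set $H(\omega):=R(v)+(|x|^2+\|v\|^2)\|v\|^2$. There is $c_0>0$ such that, for small $\delta$ and every admissible path,*
$$G(\omega)\ge c_0H(\omega)-\delta\|v\|^2.\tag{2.6}$$
*Consequently, every competitor $Q$ with $\mathcal E(Q)\le\mathcal A(X)$ satisfies*
$$\int H\,dQ\le C\delta^3.\tag{2.7}$$

*Proof.* We have $1-T^{-2}\le2\delta$ and $D^2W\ge0$. For (2.6) it therefore suffices to bound $R(v)+\int\langle D^2W\rangle v\cdot v$ from below by a positive multiple of $(|x|^2+\|v\|^2)\|v\|^2$.

If this fails, there are $\delta_n\to0$ and admissible paths with $v_n\neq0$ such that
$$R(f_n)+\int\langle D^2W\rangle f_n\cdot f_n\,dt=o(r_n^2),\qquad f_n:=\frac{v_n}{\|v_n\|},\quad r_n^2:=|x_n|^2+\|v_n\|^2 .$$
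The sequence $r_n$ is bounded. By (2.4), along a subsequence $f_n(T_nt)\to a\sin t$ uniformly on $[0,\pi]$, with $a\ne0$. After a further extraction there are two cases.

Suppose first that $(x_n,\|v_n\|)\to(x,\alpha)\ne(0,0)$. By continuity and nonnegativity,
$$D^2W(X_t(x)+\sigma\alpha a\sin t)\,a\cdot a=0\qquad\text{for all }(t,\sigma)\in[0,\pi]\times[0,1].$$
Taking $\sigma=0$, (H3) gives $x=0$. Then $\alpha>0$, and letting $\sigma\to0$ in (2.2) gives $12F(a)=D^2F(a)a\cdot a=0$, a contradiction.

Suppose now that $r_n\to0$ and $(x_n,\|v_n\|)/r_n\to(x,\alpha)\neq(0,0)$. Dividing by $r_n^2$, we obtain in the same way $D^2F(e^{it}x+\sigma\alpha a\sin t)\,a\cdot a=0$ for all $(t,\sigma)$. The argument of $D^2F$ can be made a nonzero real multiple of $a$: take $\sigma=0$ and a suitable $t$ if $x\ne0$, and $(t,\sigma)=(\frac\pi2,1)$ otherwise. Again $F(a)=0$. This proves (2.6).

Finally, $\delta\|v\|^2-\frac{c_0}2H$ is at most $C\delta^2$, and it is nonpositive unless $|x|^2\le2\delta/c_0$. The latter paths have mass at most $C\delta$, whence (2.7). ∎

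### 2.3 Expansion near the centre

To an admissible path we attach coordinates $(z,w)\in\mathbb C^2$ through
$$x=\sqrt\delta\,(z+w),\qquad v=-2i\sqrt\delta\,w\sin(t/T)+v^\perp .$$
To $(z,w)$ we attach the elliptic orbit $\gamma(t):=ze^{it}+we^{-it}$ and the numbers
$$s:=|z+w|^2,\qquad e:=|z|^2+|w|^2,\qquad \ell:=|z|^2-|w|^2=\gamma\wedge\dot\gamma .$$
The classical motion corresponds to $w=0$, and clockwise orbits to $\ell<0$. Define the cost
$$c(z,w):=\tfrac18(s-\ell)^2+\tfrac34|zw|^2-2|w|^2,\tag{2.8}$$
and let $\hat c:=c+6\operatorname{Re}(bz^2w^2)$. Since $s-\ell=2(z+w)\cdot w$, we have $|c|+|\hat c|\le C|w|^2(1+e)$.

**Lemma 2.2.** *Fix $M>0$. As $\delta\to0$, uniformly over admissible paths with $|z|+|w|\le M$ and $R(v)\le\delta^{3/2}$,*
$$\sup_{t\in[0,\pi]}|\delta^{-1/2}\omega(Tt)-\gamma(t)|\to0,\qquad G(\omega)=\tfrac12R(v)+\pi\delta^2\hat c(z,w)+o(\delta^2).$$
*The inequality $G\ge\pi\delta^2\hat c-o(\delta^2)$ holds uniformly on $\{|z|+|w|\le M\}$, with no restriction on $R(v)$.*

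*Proof.* By (2.3) and (2.4), $\delta^{-1/2}q(Tt)$ and $\delta^{-1/2}v(Tt)$ are uniformly close to $q_0:=e^{it}(z+w)$ and $v_0:=w(e^{-it}-e^{it})$, whose sum is $\gamma$. Thus (2.5) gives
$$\delta^{-2}\big(G-\tfrac12R(v)\big)=-2\pi|w|^2+\int_0^\pi\big(F(\gamma)-F(q_0)-\nabla F(q_0)\cdot v_0\big)dt+o(1).$$
With $|y|^4$ in place of $F$, the integrand has mean
$$e^2+2|zw|^2-s^2+2s(s-\ell)=(s-\ell)^2+6|zw|^2 .$$
With $y^4$ in place of $F$, it has mean $6z^2w^2$. This gives the expansion. If $R(v)>\delta^{3/2}$, then $G\ge c_0\delta^{3/2}-C\delta^2$ by (2.6), which proves the last claim. ∎

## 3 The limit problem

Let $\mathcal M$ be the set of positive measures $\mu$ on $\mathbb C^2$ such that $\gamma(t)$ is distributed according to the Lebesgue measure on $\mathbb C$ for every $t$, and $\int|w|^2(1+e)\,d\mu<\infty$. This is a whole-plane analogue of the set of minimizers for the half-turn of the disc [4]. Lemma 2.2 leads us to select among them through the linear program
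$$-\pi\kappa:=\inf_{\mu\in\mathcal M}\int c\,d\mu .\tag{3.1}$$
The coefficient $b$, which is the only trace of the particular vortex in $\hat c$, plays no role.

**Lemma 3.1.** *For $\mu\in\mathcal M$ we have $\int z^2w^2d\mu=0$, hence $\int\hat c\,d\mu=\int c\,d\mu$.*

*Proof.* Let $\varphi_n(y):=y^4\chi(y/n)$, where $\chi\in C_c^\infty(\mathbb C)$ equals $1$ near $0$. Then $|D^2\varphi_n(y)|\le C|y|^2$ uniformly in $n$. The distribution of $z+we^{-2it}=e^{-it}\gamma(t)$ is the Lebesgue measure for every $t$, so
$$\int\Big(\int_0^\pi e^{4it}\varphi_n(z+we^{-2it})\,dt\Big)d\mu=0 .$$
The first-order Taylor polynomial of $\varphi_n$ at $z$ does not contribute to the inner integral. That integral is therefore bounded by $C|w|^2e$, and it tends to $6\pi z^2w^2$. We conclude by dominated convergence. ∎

Both $\mathcal M$ and $c$ are invariant under the rotations $(z,w)\mapsto(e^{i\theta}z,e^{i\theta}w)$. Averaging over $\theta$ thus makes any $\mu\in\mathcal M$ rotation invariant without changing its cost.

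The squared radius $\rho(t):=|\gamma(t)|^2$ is a nonnegative function of the form $e+\alpha\cos2t+\beta\sin2t$, with $\rho(0)=s$ and $\ell^2=e^2-\alpha^2-\beta^2$. Conversely, such a function and a sign for $\ell$ determine $(z,w)$ up to a rotation. A rotation invariant measure satisfies the marginal constraints if and only if each $\rho(t)$ has the distribution $\pi\,dr$ on $(0,\infty)$. Denoting time averages by a bar, we have $\overline{(\rho-4)^2}=(e-4)^2+2|zw|^2$, and (2.8) becomes
$$8c=\overline{(\rho-4)^2}-(s-4)^2+2(s-4)(s-\ell).\tag{3.2}$$

The obvious candidate reverses the rotation on $\{s<4\}$ and keeps all orbits circular. It is not optimal.

**Proposition 3.2.** *We have $4+\sqrt2\le\kappa\le\frac{512}{81}$. Every solution of (3.1) gives positive mass to $\{s<4,\ zw\ne0\}$.*

*Proof.* For the lower bound, use counterclockwise circles on $\{s>4\}$ and clockwise circles on $\{s<2\}$. Fill the remaining annulus, of area $2\pi$, with the orbits
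$$\rho(t)=3+\xi_1\cos2t+\xi_2\sin2t,\qquad\ell=-\sqrt{8+\xi_3^2},$$
where $\xi$ is uniform on the unit sphere of $\mathbb R^3$. Each $\rho(t)$ is uniform on $[2,4]$. This is Brenier's generalized flip of an interval [5], applied to the squared radius (compare [4]). The first two terms of (3.2) cancel upon integration over $\{s<4\}$, so
$$\frac4\pi\int c\,d\mu=\int_0^22s(s-4)\,ds+2\,\mathbb E\Big[(\xi_1-1)\Big(3+\xi_1+\sqrt{8+\xi_3^2}\Big)\Big]=-16-2\,\mathbb E\sqrt{8+\xi_3^2}.$$
Hence $\kappa\ge4+\sqrt2$.

For the upper bound, let $\varphi(r):=(\frac{16}3-r)_+^2$. The function $(r-4)^2-\varphi(r)$ is convex, with derivative $2\max(r-4,\frac43)$. Since $\bar\rho=e$, (3.2) gives
$$8c-\overline{\varphi(\rho)}+\varphi(s)\ge2\max(s-4,\tfrac43)(e-s)+2(s-4)(s-\ell).$$
For $s\ge\frac{16}3$ the right-hand side equals $2(s-4)(e-\ell)\ge0$. For $0<s<\frac{16}3$, we use $2e=|\gamma(0)|^2+|\dot\gamma(0)|^2\ge s+\ell^2/s$ and minimize over $\ell$. This bounds the right-hand side below by $-\frac34s(\frac{16}3-s)^2$. The two terms in $\varphi$ have the same integral under any $\mu\in\mathcal M$, so
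$$8\kappa\le\tfrac34\int_0^{16/3}s\big(\tfrac{16}3-s\big)^2ds=\tfrac{4096}{81}.$$

For the last claim, observe that $c\ge0$ on $\{s\ge4\}$. This is clear from (2.8) if $|z|^2\ge\frac83$. Otherwise $\ell<4\le s$, and
$$8c\ge(4-\ell)^2+6|zw|^2-16|w|^2=(e-4)^2+2|zw|^2 .$$
When $zw=0$, the cost is either $0$ or $\frac12s^2-2s$. So if $zw=0$ $\mu$-a.e. on $\{s<4\}$, then $\int c\,d\mu\ge\pi\int_0^4(\frac12s^2-2s)\,ds=-\frac{16}3\pi$. As $\frac{16}3<4+\sqrt2$, such a $\mu$ is not optimal. ∎

The direction of rotation, on the other hand, is that of the obvious candidate.

**Proposition 3.3.** *If $\mu$ solves (3.1), then $(s-4)\ell>0$ $\mu$-almost everywhere.*

*Proof.* We may assume that $\mu$ is rotation invariant. For $\varepsilon\in[0,1]$, replace $\rho$ by $\rho+\varepsilon$ and give the new angular momentum the sign of $s+\varepsilon-4$. Its modulus is
$$\sqrt{\ell^2+2\varepsilon e+\varepsilon^2}=:|\ell|+\varepsilon+g_\varepsilon,\qquad g_\varepsilon\ge0 .$$
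Fill the vacated disc $\{s<\varepsilon\}$ with counterclockwise circles, which cost nothing.

The new measure satisfies the marginal constraints. It also satisfies the moment condition. Indeed, on $\{s>4\}$ the product $|zw|$ is unchanged and $|w|$ does not increase, while $1+e^2$ is $\mu$-integrable on $\{s\le4\}$.

For $\varepsilon=0$, optimality and (3.2) give $(s-4)\ell\ge0$ a.e. Knowing this, we find from (3.2) that for $\varepsilon>0$ the variation of $8c$ is
$$\begin{cases}\text{equal to }\ 4\varepsilon|w|^2-2|s+\varepsilon-4|\,g_\varepsilon&\text{on }\{s>4\},\\ \text{at most }\ C\varepsilon(1+e)-2|s+\varepsilon-4|\,g_\varepsilon&\text{on }\{s\le4\}.\end{cases}$$
By optimality, $\int|s+\varepsilon-4|\,\varepsilon^{-1}g_\varepsilon\,d\mu$ stays bounded as $\varepsilon\to0$. On $\{\ell=0,\ s\ne0,\ s\neq4\}$ the integrand tends to $+\infty$, so this set is negligible by Fatou's lemma. The set $\{s\in\{0,4\}\}$ is negligible too. ∎

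## 4 Convergence at the critical time

### 4.1 The cubic law

Let $Q_\delta$ be any solution of (1.3), and let $\mu_\delta$ be the distribution of $(z,w)$ under $\delta^{-1}Q_\delta$.

**Theorem 4.1.** *Assume (H1)–(H3). As $\delta\to0^+$,*
$$\mathcal E(Q_\delta)=\mathcal A(X)-\pi^2\kappa\,\delta^3+o(\delta^3).$$
*Every sequence $\delta_n\to0$ has a subsequence along which $\mu_{\delta_n}$ converges, in duality with $C_c(\mathbb C^2)$, to a solution of (3.1).*

Dividing by $\pi^3$ gives (1.5).

*Proof.* **Compactness.** Under $\mu_\delta$, the distribution of $z+w$ is dominated by the Lebesgue measure. Moreover (2.7) gives
$$\int(s+|w|^2)|w|^2d\mu_\delta\le C,\qquad\delta^{-1}Q_\delta\big(R(v)>\delta^{3/2}\big)\le C\delta^{1/2}.\tag{4.1}$$
Along a subsequence, $\mu_\delta$ therefore converges to a measure $\mu$ with $\int|w|^2(1+e)\,d\mu<\infty$.

We next control the paths with large coordinates. Fix $c_1>0$ such that $|X_t(x)|\ge2c_1|x|$ for $x\in D$ and $t\in[0,2\pi]$. For $M\ge1$, set
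$$\mathcal N_M:=\{R(v)>\delta^{3/2}\}\cup\{|z|+|w|>M,\ \|v\|_\infty\ge c_1|x|\}.$$
A path in the second set but not in the first has $|z+w|\le C(|w|+\delta^{1/4})$, hence $|w|\ge M/C$ for small $\delta$. By (4.1),
$$\limsup_{\delta\to0}\delta^{-1}Q_\delta(\mathcal N_M)\le CM^{-4}.\tag{4.2}$$
If $|z|+|w|>M$ and $\omega\notin\mathcal N_M$, then $\sqrt\delta|w|\le\|v\|_\infty<c_1|x|$, and therefore
$$|q(t)+\sigma v(t)|\ge c_1|x|\ge M\sqrt\delta/C\qquad\text{for all }t\text{ and all }\sigma\in[0,1].\tag{4.3}$$

Let $\chi_M\in C_c(\mathbb C^2,[0,1])$ equal $1$ on $\{|z|+|w|\le M\}$. Let $0\le\varphi\in C_c(\mathbb C)$ and $t\in[0,\pi]$. For small $\delta$, incompressibility gives
$$\int_{\mathbb C}\varphi=\delta^{-1}\int\varphi\big(\delta^{-1/2}\omega(Tt)\big)\,dQ_\delta .$$
Lemma 2.2, (4.2) and (4.3) then show that $\int_{\mathbb C}\varphi=\int\chi_M\,\varphi(\gamma(t))\,d\mu+O(M^{-4})$ for large $M$. Hence $\mu\in\mathcal M$.

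**The liminf inequality.** By (2.6), if $M$ is large then $G\ge0$ wherever $\chi_M<1$. Lemma 2.2 gives $\liminf\delta^{-3}\int G\,dQ_\delta\ge\pi\int\chi_M\hat c\,d\mu$ along our subsequence. Letting $M\to\infty$ and using Lemma 3.1,
$$\liminf\delta^{-3}\int G\,dQ_\delta\ge\pi\int c\,d\mu\ge-\pi^2\kappa.\tag{4.4}$$

**The limsup inequality.** We work in the frame moving with $X$, where the constraints can be met exactly. If $\eta$ is a closed $H^1$ loop in $D$, then $\omega(t):=X_t(\eta(t))$ is admissible and
$$G(\omega)=\frac12\int_0^{\pi T}|DX_t(\eta)\dot\eta|^2dt+\int_0^{\pi T}u(\eta)\cdot\dot\eta\,dt.\tag{4.5}$$
Indeed, $\Phi(t,y):=\int_0^t(\frac12|u|^2-p)(X_\sigma(y))\,d\sigma$ satisfies Weber's formula $\nabla\Phi=DX_t^{\top}\partial_tX_t-u$. So $\frac12|\dot\omega|^2-p(\omega)$ is the sum of the two integrands in (4.5) and of $\frac d{dt}\Phi(t,\eta)$. Any measure on closed loops with Lebesgue marginals thus yields a competitor for (1.3).

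Now take any rotation invariant $\mu\in\mathcal M$. Under $\delta\mu$, the closed loops
$$\eta(t):=\sqrt\delta\,(z+we^{-2it/T})$$
have the Lebesgue measure of the whole plane as marginals. We must cut them down to $D$. Fix an open disc $B=B(0,r_0)\subset D$, and let $K_\delta:=\{\sqrt\delta(|z|+|w|)<r_0\}$ index the loops contained in $B$. We keep these loops, and we put constant loops on $D\setminus B$.

To fill the rest of $B$, let $\nu$ be the restriction of $\delta\mu$ to the loops which meet $B$ but are not contained in it. This measure is finite, since such a loop has $|\eta(0)|\le2r_0$ or $2\sqrt\delta|w|\ge r_0$. The mass $m_0:=\nu(|\eta(t)|<r_0)=|B|-\delta\mu(K_\delta)$ does not depend on $t$. Let $r(t,\cdot)$ be the nondecreasing rearrangement of $|\eta(t)|$ with respect to $\nu$, and consider the radial loops
$$t\mapsto r(t,a)e^{i\theta},\qquad(a,\theta)\in(0,m_0)\times(0,2\pi),$$
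weighted by $da\,d\theta/2\pi$. By rotation invariance, their distribution at time $t$ is the restriction to $B$ of that of $\eta(t)$ under $\nu$. The three families together therefore have the Lebesgue measure on $D$ as marginals.

Rearrangement is a contraction in $L^2$. Hence $t\mapsto r(t,\cdot)$ is of class $H^1$ with values in $L^2$. For a suitable representative, almost every $r(\cdot,a)$ is a closed $H^1$ path, and
$$\iint|\partial_tr|^2dt\,da\le\iint|\dot\eta|^2dt\,d\nu\le C\delta^2\int_{K_\delta^c}|w|^2d\mu\le C\delta^3\int_{K_\delta^c}|w|^2e\,d\mu=o(\delta^3).$$
A loop contained in a segment has zero circulation. By (4.5), the radial loops thus contribute $o(\delta^3)$ to $\int G\,dQ$.

For $(z,w)\in K_\delta$, formula (4.5), together with (2.3), (H1) and Stokes' theorem, gives
$$G=2\pi\delta|w|^2\big(T^{-1}-1+O(\delta e)\big),\qquad\text{so}\qquad \delta^{-2}|G|\le C|w|^2(1+e).$$
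For fixed $(z,w)$, the path $X_t(\eta(t))$ has $v=-2i\sqrt\delta\,w\sin(t/T)+O(\delta^{3/2})$ in $C^1$. Its coordinates are therefore $(z,w)+O(\delta)$, and $R(v)=O(\delta^3)$. Lemma 2.2 gives $\delta^{-2}G\to\pi\hat c(z,w)$. By dominated convergence, Lemma 3.1 and the optimality of $Q_\delta$,
$$\limsup_{\delta\to0}\delta^{-3}\int G\,dQ_\delta\le\pi\int c\,d\mu .$$
Taking the infimum over $\mu$ and comparing with (4.4) proves both assertions. ∎

### 4.2 The counter-rotating core

Call an admissible path *reversed* if it avoids the origin and sweeps around it an angle equal to that of $q$ minus $2\pi$. Near the centre $q$ makes about half a turn counterclockwise, so a reversed path makes about half a turn clockwise. Let $\mathcal R$ be the set of reversed paths, and let $\mathcal C:=\{|\omega(0)|<2\sqrt\delta\}$, which has mass $4\pi\delta$ for small $\delta$.

**Theorem 4.2.** *Assume (H1)–(H3). For any choice of minimizers,*
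$$Q_\delta(\mathcal R\,\triangle\,\mathcal C)=o(\delta).$$
*Moreover, there is $c_2>0$ such that, for small $\delta$, every minimizer satisfies*
$$Q_\delta\Big(\omega\in\mathcal C:\ \max_t|\omega(t)|-\min_t|\omega(t)|\ge c_2\sqrt\delta\Big)\ge c_2\delta .$$

For comparison, $|q(t)|$ varies only by $O(\delta^{3/2})$ on $\mathcal C$.

*Proof.* It suffices to argue along sequences for which $\mu_\delta$ converges to a solution $\mu$ of (3.1). Note that $\mathcal C=\{s<4\}$.

Fix a large $M$. By (4.3), a path outside $\mathcal N_M$ with $|z|+|w|>M$ is not in $\mathcal C$. It is homotopic to $q$ in $\mathbb C\setminus\{0\}$, so it is not in $\mathcal R$ either.

Now fix $\varepsilon>0$. On $\{|z|+|w|\le M,\ (s-4)\ell>\varepsilon\}$, the quantity $\min|\gamma|=|\ell|/(|z|+|w|)$ is bounded away from $0$. By Lemma 2.2, the corresponding paths outside $\mathcal N_M$ sweep an angle $\pi\operatorname{sign}(s-4)+o(1)$, while $q$ sweeps $\pi+o(1)$. These two angles agree modulo $2\pi$. For small $\delta$, such a path is thus reversed if and only if $s<4$. It follows that
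$$\limsup\delta^{-1}Q_\delta(\mathcal R\,\triangle\,\mathcal C)\le CM^{-4}+\mu\big(|z|+|w|\le M,\ (s-4)\ell\le\varepsilon\big).$$
Letting $\varepsilon\to0$ with Proposition 3.3, and then $M\to\infty$, proves the first claim.

Suppose the second claim fails, with $c_2=1/n$, for some minimizers $Q_{\delta_n}$ and $\delta_n\to0$. Since $\max|\gamma|-\min|\gamma|=2\min(|z|,|w|)$, Lemma 2.2 and (4.1) show that any limit $\mu$ vanishes on the open set $\{s<4,\ zw\neq0\}$. This contradicts Proposition 3.2. ∎

**Remark 4.3.** These theorems do not decide whether, for fixed $\delta$, a minimizer must split the mass issued from a single point. We also know neither the exact value of $\kappa$ nor whether (3.1) has a unique solution.

## 5 Comparison with Arnold's problem

### 5.1 Angular momentum as a hidden constraint

An *isotopy* is a continuous map $Y:[0,\pi T]\times D\to D$ of finite action such that each $Y_t$ is an area-preserving homeomorphism, $Y_0=\mathrm{id}$ and $Y_{\pi T}=X_{\pi T}$. Isotopies obey a constraint which the relaxation forgets. It concerns the integrated angular momentum
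$$L(Y):=\int_0^{\pi T}\!\!\int_DY_t\wedge\partial_tY_t\,dx\,dt .$$
The next lemma is a form of Fathi's interpretation of the Calabi invariant as an average linking number, see [8]. The use of this invariant to bound the action from below goes back to Eliashberg and Ratiu [7].

**Lemma 5.1.** *For every isotopy, $L(Y)-L(X)\in|D|^2\,\mathbb Z$.*

*Proof.* For $x\ne y$, let $\Theta_Y(x,y)$ be the angle swept by $Y_t(x)-Y_t(y)$. The function $\Theta_Y-\Theta_X$ is continuous on the connected set $\{x\ne y\}$ and takes values in $2\pi\mathbb Z$, so it is constant. It remains to show that $\iint\Theta_Y=2\pi L(Y)$.

For almost every pair,
$$\Theta_Y(x,y)=\int_0^{\pi T}\frac{(Y_t(x)-Y_t(y))\wedge(\partial_tY_t(x)-\partial_tY_t(y))}{|Y_t(x)-Y_t(y)|^2}\,dt .$$
Since $\sup_a\int_D|a-y|^{-1}dy<\infty$ and $Y_t$ preserves area, Fubini's theorem applies and gives
$$\iint\Theta_Y=2\int_0^{\pi T}\!\!\int_DV(Y_t)\cdot\partial_tY_t\,dx\,dt,\qquad V(a):=\int_D\frac{i(a-y)}{|a-y|^2}\,dy .$$
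The field $V$ is continuous and has curl $2\pi$ inside $D$. Hence $V(a)=\pi ia+\nabla h(a)$ with $h\in C^1(D)$. The gradient contributes $2\int_D(h\circ Y_{\pi T}-h)=0$. ∎

For an admissible path, set
$$N(\omega):=\int_0^{\pi T}\big(v\wedge\dot v+\langle D^2\psi\rangle v\cdot v\big)dt .$$
Since $v\wedge\dot q=-v\cdot\nabla\psi(q)$, this equals $\int(\omega\wedge\dot\omega+2\psi(\omega)-q\wedge\dot q-2\psi(q))\,dt$. For an isotopy we therefore have $\int_DN(Y_\cdot(x))\,dx=L(Y)-L(X)$. If this number is zero, then for any multiplier $\lambda$,
$$\mathcal A(Y)-\mathcal A(X)=\int_D(G-\lambda N)(Y_\cdot(x))\,dx.\tag{5.1}$$

**Theorem 5.2.** *Assume (H1)–(H3). For small $\delta$, $X$ is the unique minimizer of $\mathcal A$ among all isotopies.*

*Proof.* Integrating by parts, $\int v\wedge\dot v=\int(2v-v^\perp)\wedge\dot v^\perp$, which is at most $C\|v\|R(v)^{1/2}$ in absolute value. By (2.3) and (2.4), we also have $|\langle D^2\psi\rangle+I|\le C(|x|^2+\|v\|^2+R(v))$. As $\|v\|$ is bounded, we obtain
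$$|N|\le C(\|v\|^2+R(v)),\qquad-N\ge\tfrac12\|v\|^2-C_1H$$
for some constant $C_1>0$.

Let $Y$ be an isotopy with $\mathcal A(Y)\le\mathcal A(X)$. The first bound and (2.7) give $|L(Y)-L(X)|\le C\delta^{3/2}$, so $L(Y)=L(X)$ for small $\delta$ by Lemma 5.1. With $\lambda:=c_0/C_1$, the second bound and (2.6) give $G-\lambda N\ge(\frac\lambda2-\delta)\|v\|^2$. For $\delta<\lambda/2$, (5.1) forces $Y=X$. ∎

### 5.2 An explicit range for the Beltrami flow

**Proposition 5.3.** *For the flow (2.1), the conclusion of Theorem 5.2 holds for $1<T\le1.03$.*

*Proof.* Let $\mathcal A(Y)\le\mathcal A(X)$. We have $\int_D|y|^2=\pi^4/6$ and $\int_D|u|^2=\pi^2/2$. By the Cauchy–Schwarz inequality, $|L(X)|$ and $|L(Y)|$ are at most $T\pi^4/\sqrt{12}<\frac12|D|^2$. Hence $L(Y)=L(X)$, and by (5.1) it suffices to find $\lambda$ such that $G-\lambda N>0$ whenever $v\ne0$.

Write $s_j:=\sin q_j$ and $m:=1-\psi(x)^2=s_1^2+s_2^2-s_1^2s_2^2$. We claim that
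$$\langle\psi\rangle\ge\tfrac12(1-m),\qquad\langle\sin^2y_j\rangle\ge\tfrac13s_j^2,\qquad\int s_j^2v_j^2\ge\frac m8\int(2v_j^2-\dot v_j^2).\tag{5.2}$$

For the first inequality, concavity of the cosine gives $\psi(q+\sigma v)\ge(1-\sigma)^2\psi(x)$, and $\psi(x)\ge1-m$.

For the second, $r\mapsto\sin^2\sqrt r$ is concave on $[0,\pi^2/4]$, so
$$\big(1-2\langle\sin^2y_j\rangle\big)v_j^2=\sin^2(q_j+v_j)-\sin^2q_j-v_j\sin2q_j\le\frac{\sin2q_j}{2q_j}\,v_j^2 .$$
We conclude with $1-\frac{\sin2q_j}{2q_j}=2\int_0^1\sin^2(\sigma q_j)\,d\sigma\ge\frac23s_j^2$. The case $v_j=0$ is immediate.

For the third, note that $\frac d{dt}(s_1s_2)=s_1^2-s_2^2$ and $\max(s_1^2,s_2^2)\le m\le s_1^2+s_2^2$. Integrating by parts,
$$m\int v_j^2\le2\int s_j^2v_j^2+2\int|s_1s_2v_j\dot v_j|\le4\int s_j^2v_j^2+\frac m2\int\dot v_j^2 .$$

Now take $\lambda=\frac1{13}$, so that $\frac{1-\lambda}{12}=\lambda$. At every $y\in D$,
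$$(D^2W-2\lambda D^2\psi)v\cdot v\ge2(1-\lambda)\sum_jv_j^2\sin^2y_j+2\lambda\psi|v|^2 .$$
Combining this with (2.5) and (5.2),
$$2(G-\lambda N)\ge\int\Big((1-\lambda m)|\dot v|^2-2\lambda\,v\wedge\dot v+(\lambda m+\lambda-1)|v|^2\Big)dt .$$
For any real $\beta$, the inequality $R(e^{-i\beta t}v)\ge0$ reads $\int(|\dot v|^2-2\beta\,v\wedge\dot v)\ge(T^{-2}-\beta^2)\|v\|^2$. Choosing $\beta=\lambda/(1-\lambda m)$ and using $0\le m\le1\le T$, we get
$$2(G-\lambda N)\ge\Big(T^{-2}-1+\lambda-\frac{\lambda^2}{1-\lambda}\Big)\|v\|^2=\Big(T^{-2}-\frac{145}{156}\Big)\|v\|^2 .$$
The last factor is positive for $T\le1.03$. ∎

**Remark 5.4.** A competitor that beats $X$ on some time interval can be continued by $X$. By Theorem 4.1, the Beltrami flow therefore fails to solve (1.3) for every $T>1$. For $1<T\le1.03$, the values of (1.2) and (1.3) then differ, and no solution of (1.3) is a motion by homeomorphisms. The bound $1.03$ is not optimal, and our argument does not reach the time $T=1.3$ used in [3].
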